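\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[noadjust]{cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{pf}[1][Proof]{\smallskip\noindent{\it #1.}\ }{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Voting-Based Multi-Agent Reinforcement Learning With Sample Complexity Sublinear in the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In voting-based multi-agent reinforcement learning (MARL), agents with private rewards choose common actions so as to maximize their total average reward. For a system with $S$ states, $A$ actions and mixing time $\tau$, Xu \emph{et al.} proved that $T$ calls to a sampling oracle give an expected duality gap of $\tilde O(\tau\sqrt{SA/T})$. Minimax-optimal policy learning has since lowered this to $\tilde O(\sqrt{\tau SA/T})$. We show that the power of $S$ can be lowered as well. With the same assumption and the same oracle, we attain the gap $\tilde O\big(\sqrt{\tau (SA)^{1-2\alpha}/T}\big)$, where $\alpha=c/(\tau\log A)$ and $c>0$ is an absolute constant. The gap also decays polynomially in $T$ uniformly in $S$, and the optimal average reward is estimated to the same accuracy. A lower bound against all adaptive algorithms shows that the order of $\alpha$ is optimal. For systems that contract in one step, we determine its leading constant as $A$ grows.
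\end{abstract}

\section{Introduction}
Reinforcement learning (RL) seeks good decisions in a Markov decision process (MDP) whose dynamics can only be sampled. In Internet of things systems, one decision often affects many devices, each device observes only its own reward, and the task has no terminal time. The natural model is then a multi-agent average-reward MDP (AMDP). Its state describes the whole network, so the number of states $S$ can be far larger than the number of actions $A$ or the mixing time $\tau$.

Xu \emph{et al.}~\cite{xu} proposed a primal-dual method for this problem in which the agents cooperate by voting. Their main theorem bounds the expected duality gap after $O(T)$ oracle calls. For total rewards in $[0,1]$, the bound is
\begin{equation}\label{eq:old}
O\big(\tau\sqrt{SA\log(SA)/T}\big).
\end{equation}
Later work, most recently that of Zurek and Chen~\cite{bracket}, learns a policy whose suboptimality is
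\begin{equation}\label{eq:sota}
O\big(\sqrt{\tau SA\log(SA)/T}\big),
\end{equation}
and running that policy gives a duality gap of the same order. To our knowledge, no better worst-case bound on the gap has been published. Both bounds are uninformative until $T$ exceeds $SA$.

The factor $\sqrt{SA}$ is necessary if a good action has to be written down for every state~\cite{js21}. A voting system, however, needs an action only in the state that it currently occupies. We show that this difference changes the exponent of $S$. Let $N=\min\{SA,T\}$. Our contributions are the following.
\begin{itemize}
\item We give a voting-based algorithm whose expected duality gap is
\[
O\Big(N^{-c/(\tau\log A)}\min\big\{1,\sqrt{\tau SA\log(SA)/T}\big\}\Big).
\]
This is never worse than~\eqref{eq:old} or~\eqref{eq:sota}, up to a constant. For fixed $\tau$ and $A$ it is better by a power of $S$ when $T\ge SA$, and it tends to zero with $T$ however large $S$ is.
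\item We prove that every algorithm has a worst-case gap of $\Omega\big(N^{-12/(\tau\log A)}\min\{1,\sqrt{\tau SA/T}\}\big)$. The two bounds differ only in the constant in the exponent and a factor $O(\sqrt{\log(SA)})$. Both also hold for estimating the optimal average reward.
\item When any two transition distributions are within total variation $\theta<1$, we show that the optimal exponent of $1/N$ is $(1+o(1))\log(1/\theta)/\log A$ as $A\to\infty$.
\end{itemize}
The policy behind these bounds is evaluated on demand, with oracle calls at each decision, and all of these calls are counted in $T$. We do not improve~\eqref{eq:sota} for a stored policy table. Our constant $c$ is small, so the results concern rates and not practical problem sizes.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:theory} states its guarantees and the lower bounds, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

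\textbf{Notation:} We write $\be$ for the all-ones vector, $\be_{i,a}$ for the point mass at $(i,a)$, and $\spn(v)=\max_iv_i-\min_iv_i$. For a random variable $X$, let $\|X\|_{L^h}=(\bbE|X|^h)^{1/h}$. Logarithms without a subscript are natural. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Related Work}\label{sec:related}
One line of research learns a complete policy from a generative model. The analysis in~\cite{xu} builds on the primal-dual method of Wang~\cite{wang17}, which was refined by Jin and Sidford~\cite{js20}. The complexity of finding an $\epsilon$-optimal policy is $\tilde\Theta(\tau SA/\epsilon^2)$~\cite{js21,wbg}, and $\tau$ can be replaced by the span of the optimal bias~\cite{span}. The logarithmic factor for nonadaptive sampling is settled in~\cite{bracket}. Model-free methods are developed in~\cite{lbc,sharp,target}, and federated ones in~\cite{jiao}. All of these sample bounds are at least linear in $SA$. Our first stage belongs to this line, and we claim no novelty for it. It solves a sequence of discounted problems centered at the previous estimate, in the spirit of~\cite{target} (see also~\cite{sharp}), and its analysis uses a theorem of~\cite{bracket}.

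A second line plans at a single state of a discounted MDP, at a cost independent of $S$. For a fixed discount factor $\gamma$, sparse sampling~\cite{kmn} has a cost quasi-polynomial in $1/\epsilon$. Instance-dependent improvements are given in~\cite{trail}. The exponent $\log(1/\gamma)/\log A$ is known from deterministic and open-loop planning~\cite{hren,olop}. Beck \emph{et al.}~\cite{beck} obtained a cost polynomial in $1/\epsilon$ by recursive multilevel Monte Carlo. Our local estimator is a variant of that idea; see also~\cite{giles,syed}. Under the usual reduction from average reward, the horizon is of order $\tau/\epsilon$, so the worst-case bounds of these planners become exponential in $1/\epsilon$. We avoid this by restarting Halpern's iteration~\cite{halpern,sabach}, an iteration that has been applied to AMDPs in~\cite{lbc}.

The new step is to apply the local planner to the \emph{error} of a global estimate. The planner then needs only a relative accuracy, so its search tree stops growing with $T$ and the rate $T^{-1/2}$ survives. The recentering that makes this possible is familiar from reward shaping~\cite{ng} and variance reduction~\cite{sidford}. Our lower bound adapts the hidden-leaf construction of~\cite{kmn}. We replace the tree by a de Bruijn graph, because a lower bound on the duality gap needs the decision to be hard in every state.

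\section{Problem Formulation}\label{sec:problem}
\subsection{Multi-Agent AMDP}
We use the model of~\cite{xu}. There are $M$ agents, a state space $\cS$ of size $S\ge2$, and an action space $\cA$ of size $A\ge2$. A call to the oracle at $(i,a)$ draws a public next state $j$ from the unknown row vector $P_{i,a}=(p_{ij}(a))_{j\in\cS}$. It also shows agent $m$ its own reward $r^m_{ij}(a)\in[0,1]$. The total reward $\sum_mr^m_{ij}(a)$ lies in $[0,R]$ for a known $R\le M$. All errors scale linearly with $R$, so we take $R=1$ except in Section~\ref{sec:theory}. Let $\bar r_{i,a}=\sum_jp_{ij}(a)\sum_mr^m_{ij}(a)$.

\subsection{Multi-Agent Policy Optimization}
A randomized stationary policy $\pi$ has a transition matrix $P^\pi$ and a reward vector $\bar r^\pi$. Every such policy is assumed to mix within $\tau$ steps (Assumption~\ref{as:mix}). It therefore has a unique stationary distribution $\nu^\pi$, and its average reward is $\bar v^\pi=\nu^\pi\bar r^\pi$. The optimal average reward $\bar v^*$ and a difference-of-value vector $v^*$ satisfy the Bellman equation~\cite{puterman}
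\[
\cT v^*=v^*+\bar v^*\be,\qquad (\cT v)_i=\max_{a\in\cA}\{\bar r_{i,a}+P_{i,a}v\}.
\]

\subsection{Duality Gap}
In the linear program associated with the Bellman equation, the constraint indexed by $(i,a)$ has optimal slack
\[
\Delta_{i,a}=\bar v^*+v^*_i-P_{i,a}v^*-\bar r_{i,a}\ge0 .
\]
The dual variable $\mu$ of the saddle-point formulation ranges over the distributions on $\cS\times\cA$. Following~\cite{xu}, we call the complementarity term
\[
\Gap(\mu)=\sum_{i,a}\mu_{i,a}\Delta_{i,a}
\]
its duality gap. By linearity, the left-hand side of~\cite[Theorem~1]{xu} is exactly $\bbE\Gap(\hat\mu)$, where $\hat\mu$ is the average of the dual iterates. We bound the same quantity.

\section{Voting-Based Learning Algorithm}\label{sec:alg}
We first specify how votes are collected. We then describe a global stage, which estimates $v^*$ in all states, and a local stage, which corrects this estimate where a decision is needed. Algorithm~\ref{alg} combines them.

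\subsection{Voting Mechanism}
A \emph{poll of size $n$} at $(i,a)$ consists of $n$ oracle calls, with outcomes $j_1,\dots,j_n$. Each agent casts one scalar vote, and a coordinator combines the votes by the product rule of~\cite{xu}:
\[
\mu^m_{i,a}=\exp\Big\{\frac1n\sum_{z=1}^nr^m_{ij_z}(a)\Big\},\qquad
\hat r_{i,a}=\log\prod_{m=1}^M\mu^m_{i,a}.
\]
Rewards enter the algorithm only through $\hat r_{i,a}$, which is the empirical mean of the total reward. Distributed and centralized executions therefore coincide. Each agent sends at most one scalar per oracle call.

\subsection{Global Stage}
Let $\lambda=1/(8\tau)$, $\gamma=1-\lambda$, $L=\max\{0,\lfloor\log_2(T/(8SA))\rfloor\}$ and $w^0=0$. In epoch $k=1,\dots,L$, every pair is polled twice with size $2^k$. The first poll gives $\hat r_{i,a}$, and the second gives an empirical transition row $\hat P_{i,a}$. The coordinator solves the discounted problem
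\begin{equation}\label{eq:global}
\hat V^k_i=\lambda w^{k-1}_i+\gamma\max_a\{\hat r_{i,a}+\hat P_{i,a}\hat V^k\}
\end{equation}
and sets $w^k_i=\min\{\hat V^k_i-\min_j\hat V^k_j,\,2\tau\}$.

The stage has three outputs: the vector $w=w^L$; an optimal policy $\pi^0$ of the last problem~\eqref{eq:global}; and the number $\rho$ obtained by clipping the first entry of $(\lambda/\gamma)(\hat V^L-w^{L-1})$ to $[0,1]$. If $L=0$, then $\rho=0$ and $\pi^0$ is arbitrary. The stage makes at most $T/2$ oracle calls. Unlike the method of~\cite{xu}, it stores an empirical model.

\subsection{Local Stage}
\subsubsection{Exact Correction}
Define the recentered reward and operator
\[
g(i,a)=\bar r_{i,a}+P_{i,a}w-w_i-\rho,\qquad \cG u=\cT(w+u)-w-\rho\be .
\]
We approximate $v^*-w$, up to a constant shift, by the sequence
\begin{equation}\label{eq:exact}
u_0=0,\qquad u_k=(1-\beta_k)u_{b_k}+\beta_k\cG u_{k-1},
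\end{equation}
where $0\le b_k<k$ and $\beta_k\in[0,1]$. Algorithm~\ref{alg} uses Halpern's iteration, restarted every $32\tau$ steps:
\begin{equation}\label{eq:weights}
b_k=32\tau j,\quad \beta_k=\frac{s}{s+2}\qquad\text{for }k=32\tau j+s,\quad 1\le s\le32\tau .
\end{equation}
Put $q_k(i,a)=g(i,a)+P_{i,a}u_k$, so that $(\cG u_k)_i=\max_aq_k(i,a)$. These vectors are never computed. Only single entries are estimated.

\subsubsection{Multilevel Estimates}
A fresh poll of size $n$ gives the unbiased estimate
\[
\hat g(i,a)=\hat r_{i,a}+\frac1n\sum_{z=1}^nw_{j_z}-w_i-\rho .
\]
We define randomized procedures $X_{k,l}(i)$ and $Q_{k,l}(i,a)$, which estimate $u_k(i)$ and $q_k(i,a)$ at precision level $l$. Set $X_{k,l}(i)=0$ if $k=0$ or $l=0$. For $k\ge0$ and $l\ge1$, set
\begin{align}
Q_{k,l}(i,a)&=\hat g(i,a)+\sum_{s=1}^l\frac1{16^{l-s}}\sum_{z=1}^{16^{l-s}}\big[X_{k,s}(j_{s,z})-X_{k,s-1}(j_{s,z})\big],\label{eq:Q}\\
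X_{k+1,l}(i)&=(1-\beta_{k+1})X_{b_{k+1},l}(i)+\beta_{k+1}\max_aQ_{k,l}(i,a).\label{eq:X}
\end{align}
Here the $j_{s,z}$ are independent draws from $P_{i,a}$, and every invocation uses fresh samples.

\subsubsection{Parameters}
Let
\[
N=\min\{SA,T\},\qquad h=\max\{2,\log A\},\qquad\kappa=40\sqrt h,\qquad\bar A=A\kappa^{15}.
\]
We have $\bar A\le A^{91}$ for all $A\ge2$, and $\log\bar A/\log A\to1$ as $A\to\infty$. For a depth $D$ and a number of decisions $K$, let
\begin{equation}\label{eq:par}
\Lambda=\kappa^{D+1},\qquad\ell=\lceil2\log_2\Lambda\rceil,\qquad n=\Big\lfloor\frac{T}{KA^{D+1}\Lambda^{11}}\Big\rfloor .
\end{equation}

\begin{algorithm}[h]
\caption{Global--Local Voting}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $T$, mixing bound $\tau$, and any initial state $i_1$.
\STATE Run the global stage to obtain $(w,\rho,\pi^0)$. Set $J=\lfloor\log N/(66\tau\log\bar A)\rfloor$.
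\IF{$J=0$}
\STATE Set $K=\lfloor T/2\rfloor$ and $\hat v=\rho$. Generate $(i_t,a_t)_{t\le K}$ by following $\pi^0$.
\ELSE
\STATE Set $K=\lfloor\sqrt N\rfloor$ and $D=32\tau J$, and use~\eqref{eq:weights} and~\eqref{eq:par}.
\FOR{$t=1,\dots,K$}
\STATE Evaluate $Q_{D,\ell}(i_t,a)$ for all $a$, and let $a_t$ be the first maximizer.
\STATE If $t=1$, set $\hat v=\rho+\max_aQ_{D,\ell}(i_1,a)-X_{D,\ell}(i_1)$, reusing these values of $Q_{D,\ell}$.
\STATE Draw $i_{t+1}$ from $P_{i_t,a_t}$.
\ENDFOR
\ENDIF
\STATE \textbf{Return:} $\hat\mu=\frac1K\sum_{t=1}^K\be_{i_t,a_t}$ and $\hat v$.
\end{algorithmic}
\end{algorithm}

Given the global stage, the law of $a_t$ depends on the past only through $i_t$. It thus defines a randomized stationary policy $\pi^g$, the \emph{global acting policy}. The output $\hat\mu$ records a trajectory of this policy. In particular, by telescoping, $\bbE\hat\mu$ satisfies the flow constraints of the dual linear program up to an $\ell_1$ error of $2/K$.

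The next two lemmas hold conditionally on the global stage, for any weights in~\eqref{eq:exact}. A \emph{request} means one poll or one single draw of a next state.

\begin{Lemma}[Cost]\label{lem:cost}
An evaluation of $X_{k,l}(i)$ makes at most $(8A)^k32^l$ requests, and an evaluation of $Q_{k,l}(i,a)$ makes at most $7(8A)^k32^l$.
\end{Lemma}
\begin{pf}
The bound for $X$ is trivial if $k=0$ or $l=0$. Suppose that it holds up to index $k$. Then~\eqref{eq:Q} makes at most
\[
1+\sum_{s=1}^l16^{l-s}\big(1+2(8A)^k32^s\big)\le1+3(8A)^k32^l\sum_{s=1}^l2^{s-l}\le7(8A)^k32^l
\]
requests. Hence~\eqref{eq:X} makes at most $(1+7A)(8A)^k32^l\le(8A)^{k+1}32^l$.
\end{pf}

\begin{Lemma}[Accuracy]\label{lem:acc}
Let $\sigma=3\tau\sqrt{h/n}$ and $U=\max_{k\le D}\|u_k\|_\infty+2^\ell\sigma$. For all $i$, $0\le k\le D$ and $1\le l\le\ell$,
\begin{align}
\|X_{k,l}(i)-u_k(i)\|_{L^h}&\le U\kappa^k2^{-l},\label{eq:accX}\\
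\big\|\max_a|Q_{k,l}(i,a)-q_k(i,a)|\big\|_{L^h}&\le U\kappa^{k+1}2^{-l}.\label{eq:accQ}
\end{align}
\end{Lemma}
\begin{pf}
We use the following inequality~\cite{rio}: independent centered variables satisfy $\|\sum_z\xi_z\|_{L^h}^2\le(h-1)\sum_z\|\xi_z\|_{L^h}^2$ for $h\ge2$. The summands of a poll lie in an interval of length $1+2\tau\le3\tau$. Therefore $\|\hat g(i,a)-g(i,a)\|_{L^h}\le\sigma\le U2^{-l}$.

The bound~\eqref{eq:accX} is trivial for $k=0$, and it also holds for $l=0$. Suppose that it holds up to index $k$, and put $y=U\kappa^k2^{-l}$. The expectations in~\eqref{eq:Q} telescope to
\[
\bbE Q_{k,l}(i,a)=g(i,a)+\sum_jp_{ij}(a)\,\bbE X_{k,l}(j),
\]
which is within $y$ of $q_k(i,a)$.

The two terms of a bracket in~\eqref{eq:Q} estimate the same number $u_k(j_{s,z})$. The bracket thus has $L^h$ norm at most $3U\kappa^k2^{-s}$, and centering at most doubles this norm. The centered average at level $s$ consequently has norm at most
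\[
\sqrt h\,4^{s-l}\cdot6U\kappa^k2^{-s}=6\sqrt h\,2^{s-l}y .
\]
Adding the poll error, the bias and all levels gives $\|Q_{k,l}(i,a)-q_k(i,a)\|_{L^h}\le14\sqrt h\,y$. A maximum over $A$ actions costs a factor of at most $A^{1/h}\le e$. Since $14e<40$, we obtain~\eqref{eq:accQ}. Comparing~\eqref{eq:X} with~\eqref{eq:exact} then gives~\eqref{eq:accX} for $k+1$.
\end{pf}

\section{Theoretical Results}\label{sec:theory}
Our only assumption on the dynamics is the mixing condition of~\cite{xu}, where $\tau$ is denoted by $t^*_{\rm mix}$.

\begin{Assumption}\label{as:mix}
There is a known integer $\tau\ge1$ such that $\|(P^\pi)^\tau(i,\cdot)-\nu^\pi\|_{TV}\le1/4$ for every randomized stationary policy $\pi$ and every $i\in\cS$.
\end{Assumption}

\begin{Theorem}[Duality Gap]\label{thm:upper}
There are absolute constants $C,c>0$ with the following property. Let Assumption~\ref{as:mix} hold, let $T\ge2\tau$, and put $N=\min\{SA,T\}$ and $\alpha=c/(\tau\log A)$. Then Algorithm~\ref{alg} makes at most $T$ oracle calls, and
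\[
\bbE\Gap(\hat\mu)\le CR\,N^{-\alpha}\min\Big\{1,\sqrt{\frac{\tau SA\log(SA)}T}\Big\}.
\]
The same bound holds for $\bbE|\hat v-\bar v^*|$ and for $\bbE[\bar v^*-\bar v^{\pi^g}]$.
\end{Theorem}

The proof is in Appendix~\ref{app:upper}. It gives $c=10^{-4}$ for all $A$ and $c=10^{-2}$ for large $A$; we have not optimized these values. Treating the cases $T\le SA$ and $T>SA$ separately, we obtain for $R=1$
\[
\bbE\Gap(\hat\mu)\le C\min\Bigg\{\sqrt{\frac{\tau(SA)^{1-2\alpha}\log(SA)}T},\ \Big(\frac{\tau\log T}T\Big)^{\alpha}\Bigg\}.
\]
By the first term, $\tilde O(\tau(SA)^{1-2\alpha}/\epsilon^2)$ calls suffice for a gap of $\epsilon\in(0,1]$. The second term does not involve $S$. The guarantee for $\pi^g$ is consistent with the lower bound of~\cite{js21}: when $J\ge1$, every decision beyond the first $K$ would need further oracle calls.

The next result shows that the exponent has the right order.

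\begin{Theorem}[Lower Bound]\label{thm:lower}
Let $S\ge6$, $A\ge4$, $\tau\ge6$ and $T\ge1$. Consider any algorithm, possibly centralized and adaptive, that makes at most $T$ oracle calls and returns a distribution $\hat\mu$ on $\cS\times\cA$. There is an ergodic AMDP satisfying Assumption~\ref{as:mix} on which
\[
\bbE\Gap(\hat\mu)\ge\frac R{336}\,N^{-12/(\tau\log A)}\min\Big\{1,\sqrt{\frac{\tau SA}T}\Big\}.
\]
The same lower bound holds for $\bbE|\hat v-\bar v^*|$, for any estimator $\hat v$ that makes at most $T$ calls.
\end{Theorem}

The two theorems identify $\log S/(\tau\log A)$ as the deciding ratio. A controller needs about $\log S/\log A$ steps to select one of $S$ destinations. If the system mixes in much less time, then a single remote state has little influence on the present decision. If $S\le A^{O(\tau)}$, then the rate $\sqrt{\tau SA/T}$ cannot be improved.

The scale $R$ deserves a comment. Theorem~1 of~\cite{xu} is stated as $\tilde O((4\tau+M)\sqrt{SA/T})$ for $R=M$. Its proof uses $\|v^*\|_\infty\le2\tau$, which is justified for $R=1$. Theorem~\ref{thm:lower} with $R=M=\tau$, $S=6$, $A=4$ and $T=24\tau$ gives a gap of $\Omega(\tau)$, whereas the additive form would give $\tilde O(\sqrt\tau)$. The scale must therefore enter as a factor, and this is why~\eqref{eq:old} is quoted for $R=1$.

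Finally, the constant in the exponent can be found when mixing is measured over one step. For $\theta\in(0,1)$, consider the AMDPs with $R=1$ in which $\|P_{i,a}-P_{i',a'}\|_{TV}\le\theta$ for all pairs $(i,a)$ and $(i',a')$. They satisfy Assumption~\ref{as:mix} with $\tau_\theta=\lceil\log4/\log(1/\theta)\rceil$. Let $\Gap^*_\theta(S,A,T)$ be the minimax expected gap over this class with $T$ oracle calls.

\begin{Theorem}[Sharp Exponent]\label{thm:sharp}
Fix $\theta,\xi\in(0,1)$ and put $\alpha_\theta=\log(1/\theta)/\log A$. There are $A_0$ and $C_0$, depending only on $\theta$ and $\xi$, such that for all $A\ge A_0$, $S\ge6$ and $T\ge2\tau_\theta$,
\[
\frac{N^{-(1+\xi)\alpha_\theta}}{C_0}\min\Big\{1,\sqrt{\frac{SA}T}\Big\}\le\Gap^*_\theta(S,A,T)\le C_0N^{-(1-\xi)\alpha_\theta}\min\Big\{1,\sqrt{\frac{SA\log(SA)}T}\Big\}.
\]
\end{Theorem}

Theorems~\ref{thm:lower} and~\ref{thm:sharp} are proved in Appendices~\ref{app:lower} and~\ref{app:sharp}.

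\section{Conclusions}\label{sec:conc}
We showed that a voting-based MARL system can reach a given duality gap with a number of samples that is sublinear in the number of states, while keeping the rate $T^{-1/2}$. The best possible saving in the exponent is of order $1/(\tau\log A)$. Its exact value for a fixed number of actions remains open. It would also be useful to find a local stage whose constants are small enough for experiments.

\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Throughout this appendix, let
\[
\epsilon_0=\min\big\{1,\sqrt{\tau SA\log(SA)/T}\big\},\qquad Z=\spn(w-v^*)+|\rho-\bar v^*| .
\]
We show that the global stage makes $Z$ of order $\tau\epsilon_0$, that each block of~\eqref{eq:exact} halves the error, and that the sampling error of the local stage is no larger than what remains. We begin with standard consequences of mixing.

\begin{Lemma}[Bellman Residual]\label{lem:mix}
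For every stationary policy $\pi$ and every vector $f$,
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\spn\big((P^\pi)^kf\big)\le2\tau\spn(f).
\end{equation}
For all $v,v'$ there is a stationary policy $\pi$ such that
\begin{equation}\label{eq:lin}
\cT v-\cT v'=P^\pi(v-v').
\end{equation}
Moreover, every $v$ satisfies
\begin{align}
\spn(v-v^*)&\le2\tau\spn(\cT v-v),\label{eq:sharp}\\
\|\cT v-v-\bar v^*\be\|_\infty&\le\min\{\spn(\cT v-v),\ \spn(v-v^*)\}.\label{eq:gain}
\end{align}
In particular, $\spn(v^*)\le2\tau$.
\end{Lemma}
\begin{pf}
Any two rows of $(P^\pi)^\tau$ are within total variation $1/2$, so this matrix shrinks spans by a factor of at least two. No stochastic matrix increases them. This gives~\eqref{eq:sum}.

Let $a$ and $a'$ be greedy at $i$ for $v$ and $v'$, respectively. Then
\[
P_{i,a'}(v-v')\le(\cT v-\cT v')_i\le P_{i,a}(v-v').
\]
A suitable mixture of $a$ and $a'$ in each state gives~\eqref{eq:lin}.

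Now let $f=v-v^*$. By~\eqref{eq:lin}, $\cT v-v-\bar v^*\be=(P^\pi-I)f$ for some $\pi$. The entries of this vector are at most $\spn(f)$ in absolute value, and their mean under $\nu^\pi$ is zero. This proves~\eqref{eq:gain}. For~\eqref{eq:sharp}, take spans in $f=(P^\pi)^tf+\sum_{k<t}(P^\pi)^k(I-P^\pi)f$, apply~\eqref{eq:sum}, and let $t\to\infty$. The last claim is~\eqref{eq:sharp} at $v=0$.
\end{pf}

\begin{Lemma}[Global Stage]\label{lem:global}
We have $\bbE\spn(w-v^*)\le C\tau\epsilon_0$, $\bbE|\rho-\bar v^*|\le C\epsilon_0$ and $\bbE[\bar v^*-\bar v^{\pi^0}]\le C\epsilon_0$.
\end{Lemma}
\begin{pf}
The three errors never exceed $4\tau$, $1$ and $1$. We may therefore assume that $\epsilon_0<1/4$. Then $L\ge1$ and $2^L\ge T/(16SA)$.

For a vector $x$, let $\Phi(x)$ be the solution of $V=\lambda x+\gamma\cT V$. It is the optimal value of the $\gamma$-discounted MDP with rewards $\gamma\bar r_{i,a}+\lambda x_i$. By~\eqref{eq:lin}, there is a policy $\pi$ with
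\[
\Phi(x)-v^*=\lambda(x-v^*)+\gamma P^\pi(\Phi(x)-v^*)+\gamma\bar v^*\be .
\]
Solving this equation gives
\[
\Phi(x)-v^*=\lambda\sum_{k\ge0}(\gamma P^\pi)^k(x-v^*)+\frac\gamma\lambda\bar v^*\be .
\]
We have $2\tau\lambda=1/4$, and the matrix $\lambda\sum_k(\gamma P^\pi)^k$ is stochastic. With~\eqref{eq:sum}, this yields
\begin{equation}\label{eq:Phi}
\spn(\Phi(x)-v^*)\le\tfrac14\spn(x-v^*),\qquad
\Big\|\Phi(x)-x-\frac\gamma\lambda\bar v^*\be\Big\|_\infty\le\spn(x-v^*).
\end{equation}

We use the following consequence of~\cite[Theorem~1]{bracket}. Take a $\gamma$-discounted MDP with known rewards in $[0,1]$ and optimal value $V^*$, and form its empirical MDP from $n'$ independent transitions per pair. Let $\hat V$ and $\hat\pi$ be the optimal value and an optimal policy of the empirical MDP. Then, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max\big\{\|\hat V-V^*\|_\infty,\ \|V^{\hat\pi}-V^*\|_\infty\big\}\le37\sqrt{\frac{\log(16SA/\delta)}{(1-\gamma)^3n'}} .
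\]

In epoch $k$, condition on the earlier epochs and on the first polls. Apply this result, after rescaling, to the rewards $\gamma\hat r_{i,a}+\lambda w_i^{k-1}\in[0,5/4]$, and integrate the tail. Replacing $\hat r$ by $\bar r$ changes every discounted value by at most $\|\hat r-\bar r\|_\infty/\lambda$. By Hoeffding's inequality, the expectation of this change is at most $C\tau\sqrt{\log(SA)/2^k}$. Let $V^k$ be the value of the policy found in epoch $k$, under the true transitions and the rewards $\gamma\bar r_{i,a}+\lambda w_i^{k-1}$. We have shown that
\begin{equation}\label{eq:epoch}
\bbE\|\hat V^k-\Phi(w^{k-1})\|_\infty+\bbE\|V^k-\Phi(w^{k-1})\|_\infty\le C\delta_k,\qquad\delta_k=\sqrt{\tau^3\log(SA)/2^k}.
\end{equation}

The map $x\mapsto(\min\{x_i,\min_jx_j+2\tau\})_i$ is monotone and commutes with constant shifts, so it is nonexpansive in span. It also fixes $v^*$. Hence~\eqref{eq:Phi} and~\eqref{eq:epoch} give
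\[
\bbE\spn(w^k-v^*)\le\tfrac14\bbE\spn(w^{k-1}-v^*)+C\delta_k .
\]
Since $\delta_{k-1}=\sqrt2\,\delta_k$ and $\spn(w^0-v^*)\le2\delta_0$, induction yields $\bbE\spn(w^k-v^*)\le C\delta_k$ for all $k$. As $\delta_L\le4\tau\epsilon_0$, the first claim follows.

Multiplying $V^L=\lambda w^{L-1}+\gamma(\bar r^{\pi^0}+P^{\pi^0}V^L)$ by $\nu^{\pi^0}$ gives $\bar v^{\pi^0}=(\lambda/\gamma)\nu^{\pi^0}(V^L-w^{L-1})$. By the second part of~\eqref{eq:Phi} and by~\eqref{eq:epoch}, both $\bar v^{\pi^0}$ and $\rho$ are at expected distance at most $C\lambda\delta_L\le C\epsilon_0$ from $\bar v^*$.
\end{pf}

The next proof follows the usual analysis of Halpern's iteration~\cite{sabach}.

\begin{Lemma}[Exact Correction]\label{lem:halpern}
With the weights~\eqref{eq:weights}, $J\ge1$ and $D=32\tau J$, the vector $v=w+u_D$ satisfies
\[
\spn(v-v^*)\le2^{-J}Z,\qquad\spn(\cT v-v)\le2^{-J}Z/\tau .
\]
\end{Lemma}
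\begin{pf}
Let $u^*=v^*-w$. The vector $\cG u^*-u^*$ is constant, and $\cG$ is nonexpansive in span by~\eqref{eq:lin}. Write the iterates of one block as
\[
x_s=(1-\beta_s)x_0+\beta_s\cG x_{s-1},\qquad\beta_s=s/(s+2),
\]
and let $E=\spn(x_0-u^*)$. Induction gives $\spn(x_s-u^*)\le E$, and hence $\spn(\cG x_s-x_0)\le2E$.

Put $d_s=\spn(x_s-x_{s-1})$, so that $d_1\le2E/3$. The identity
\[
x_{s+1}-x_s=(\beta_{s+1}-\beta_s)(\cG x_s-x_0)+\beta_s(\cG x_s-\cG x_{s-1})
\]
gives $d_{s+1}\le\frac{4E}{(s+2)(s+3)}+\frac s{s+2}d_s$. Since $s(s+3)\le(s+1)(s+2)$, induction yields $d_s\le4E/(s+2)$. Therefore
\[
\spn(\cG x_s-x_s)\le2E(1-\beta_s)+\beta_sd_s\le\frac{8E}{s+2}.
\]
At $s=32\tau$, the Bellman residual of $w+x_s$ thus has span at most $E/(4\tau)$. By~\eqref{eq:sharp}, $\spn(x_s-u^*)\le E/2$. The first block starts with $E\le Z$, and the lemma follows after $J$ blocks.
\end{pf}

We next pass from the exact correction to the decisions actually taken.

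\begin{Lemma}[Local Decisions]\label{lem:local}
Let $D\ge2$ and $K\ge1$ satisfy $K\bar A^{D+1}\le N$. Run the loop of Algorithm~\ref{alg} with the parameters~\eqref{eq:par} and any weights in~\eqref{eq:exact}. The loop makes at most $T/2$ oracle calls. Put $v=w+u_D$ and $\zeta=(2/\kappa)^D(Z+\tau\epsilon_0)$. Conditionally on the global stage,
\begin{align}
\max\big\{\bar v^*-\bar v^{\pi^g},\ \bbE|\hat v-\bar v^*|\big\}&\le\spn(\cT v-v)+2\zeta,\label{eq:loc1}\\
\max_i\sum_a\pi^g_{i,a}\Delta_{i,a}&\le\spn(v-v^*)+2\zeta.\label{eq:loc2}
\end{align}
\end{Lemma}
\begin{pf}
The hypothesis says that $KA^{D+1}\Lambda^{15}\le N$. Since $N\le T$, this gives $n\ge\Lambda^4T/(2N)\ge1$. We also have $\Lambda^2\le2^\ell\le2\Lambda^2$. By Lemma~\ref{lem:cost}, the number of requests in one pass of the loop is at most
\[
(7A+2)(8A)^D32^\ell\le32(8A)^{D+1}\Lambda^{10}\le\tfrac12A^{D+1}\Lambda^{11},
\]
where we used $(\kappa/8)^{D+1}\ge7^3>64$. Each request costs at most $n$ calls, so the total is at most $T/2$.

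By~\eqref{eq:gain}, $\|\cG0\|_\infty\le Z$. As $\cG$ is nonexpansive in the maximum norm, induction in~\eqref{eq:exact} gives $\|u_k\|_\infty\le kZ$. Moreover, $\sqrt{N/T}\le\epsilon_0$, and so $\sigma\le\kappa\tau\epsilon_0/\Lambda^2$. At $(k,l)=(D,\ell)$, both errors in Lemma~\ref{lem:acc} are therefore at most
\[
U\Lambda2^{-\ell}\le\frac{DZ}\Lambda+\Lambda\sigma\le\frac{DZ+\kappa\tau\epsilon_0}{\kappa^{D+1}}\le\zeta .
\]
The chosen action maximizes $Q_{D,\ell}(i,\cdot)$. Hence, for every $i$,
\begin{equation}\label{eq:greedy}
\sum_a\pi^g_{i,a}q_D(i,a)\ge\max_aq_D(i,a)-2\zeta .
\end{equation}

Since $q_D(i,a)=\bar r_{i,a}+P_{i,a}v-w_i-\rho$, inequality~\eqref{eq:greedy} reads $\bar r^{\pi^g}+P^{\pi^g}v\ge\cT v-2\zeta\be$. Multiplying by $\nu^{\pi^g}$ gives $\bar v^{\pi^g}\ge\nu^{\pi^g}(\cT v-v)-2\zeta$. Also, $\hat v$ is at expected distance at most $2\zeta$ from
\[
\rho+\max_aq_D(i_1,a)-u_D(i_1)=(\cT v-v)_{i_1}.
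\]
Now~\eqref{eq:gain} gives~\eqref{eq:loc1}.

Finally, let $a^*$ satisfy $\Delta_{i,a^*}=0$. Then
\[
\Delta_{i,a}=q_D(i,a^*)-q_D(i,a)+(P_{i,a}-P_{i,a^*})(v-v^*).
\]
Averaging over $a$ and using~\eqref{eq:greedy} gives~\eqref{eq:loc2}.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:upper}]
Condition on the global stage. Write $\pi=\pi^g$ and $f_i=\sum_a\pi_{i,a}\Delta_{i,a}\ge0$. Then
\[
f=\bar v^*\be-\bar r^\pi+(I-P^\pi)v^*,\qquad\nu^\pi f=\bar v^*-\bar v^\pi,\qquad
\bbE\Gap(\hat\mu)=\frac1K\sum_{k<K}\big((P^\pi)^kf\big)_{i_1}.
\]
We can apply~\eqref{eq:sum} to $f$. Alternatively, we can apply it to $\bar r^\pi$ and telescope the term involving $v^*$. Together these give
\begin{equation}\label{eq:traj}
\bbE\Gap(\hat\mu)\le\bar v^*-\bar v^\pi+\frac{2\tau}K\min\{\|f\|_\infty,2\}.
\end{equation}

Suppose first that $J=0$. Then $\pi=\pi^0$ and $K\ge T/3$, so $4\tau/K\le12\tau/T\le12\epsilon_0$. After averaging over the global stage, Lemma~\ref{lem:global} bounds all three errors by $C\epsilon_0$.

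Suppose now that $J\ge1$. Since $D+1\le33\tau J$, we have $\bar A^{D+1}\le\sqrt N$, so Lemma~\ref{lem:local} applies. We also have $K\ge2^{33\tau}\ge\tau^2$. Put $\epsilon_1=2^{-J}(Z/\tau+\epsilon_0)$. As $(2/\kappa)^D\le2^{-32\tau J}\le2^{-J}/\tau$, we have $\zeta\le\epsilon_1$. Lemmas~\ref{lem:halpern} and~\ref{lem:local} give
\[
\bar v^*-\bar v^\pi\le3\epsilon_1,\qquad\bbE|\hat v-\bar v^*|\le3\epsilon_1,\qquad\|f\|_\infty\le3\tau\epsilon_1 .
\]
By~\eqref{eq:traj}, $\bbE\Gap(\hat\mu)\le9\epsilon_1$. By Lemma~\ref{lem:global}, the mean of $\epsilon_1$ over the global stage is at most $C2^{-J}\epsilon_0$.

In both cases at most $T$ calls are made, and the three errors are at most $C2^{-J}\epsilon_0$. It remains to note that
\[
2^{-J}\le2N^{-1/(96\tau\log\bar A)}\le2N^{-10^{-4}/(\tau\log A)},
\]
where the last step uses $\bar A\le A^{91}$.
\end{pf}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
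We construct the instances for a general reset probability $\omega\in(0,1)$ and any
\begin{equation}\label{eq:eta}
0<\eta\le\frac1{24}\min\Big\{1,\sqrt{\frac{SA}{\omega T}}\Big\}.
\end{equation}

\emph{The graph.} Let $B=\lfloor A/2\rfloor+1$. Then $B\ge\max\{3,\sqrt A\}$ and $A-B\ge A/4$. Let $n$ be the largest integer not exceeding $\min\{S/2,3T\}$ that lies in $[3B^{d-1},B^d]$ for some integer $d\ge1$. Consecutive intervals of this form are separated by a factor of three, so
\[
n\ge\min\{S/6,T\},\qquad d\le1+\log N/\log B .
\]
The \emph{positions} are the residues modulo $n$. An action $a\in\{0,\dots,B-1\}$ is a \emph{move}, and it leads from $y$ to $y'=By+a\bmod n$. The other $A-B$ actions are \emph{stays}, with $y'=y$. Let $\dist$ denote directed distance in this graph. All distances are at most $d$, because $n\le B^d$. From any position, at most $1+B+\dots+B^{d-1}\le n/2$ positions are within distance $d-1$.

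\emph{The instances.} An instance is indexed by a hidden pair $x=(z,a^\circ)$, consisting of a position and a stay. There are at least $nA/4$ such pairs. The states are $(y,b)$ with $b\in\{0,1\}$. The total reward is $b$, divided equally among the agents. Under action $a$, the next state is $(y',b)$ with probability $1-\omega$. With probability $\omega$, the position is redrawn uniformly, and the bit is redrawn independently with mean $\frac12+\eta\mathbf 1\{(y,a)=x\}$. In the \emph{null instance}, this mean is always $\frac12$.

Every transition row dominates $\omega/2$ times the uniform distribution. So every policy is ergodic, and its distance to stationarity after $t$ steps is at most $(1-\omega/2)^t$. To obtain exactly $S$ states, split one state into identical copies that share its incoming probability equally. This affects none of the bounds.

\emph{The slacks.} In instance $x$, let $u(y)=(1-\omega)^{\dist(y,z)}\eta/\omega$, and let $\bar u$ be the average of $u$. Put
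\[
v^*(y,b)=b/\omega+u(y),\qquad\bar v^*=\tfrac12+\omega\bar u .
\]
Substitution gives
\[
\Delta_{(y,b),a}=u(y)-(1-\omega)u(y')-\eta\mathbf 1\{(y,a)=x\}.
\]
This is zero if $(y,a)=x$ or if $\dist(y',z)=\dist(y,z)-1$. In all other cases it is at least $\omega u(y)\ge G$, where $G=(1-\omega)^d\eta$. Every state has an action of zero slack, so the Bellman equation holds.

A fixed move has zero slack only if $\dist(y',z)\le d-1$, and a fixed stay only if it is the hidden pair. Each state-action pair therefore has zero slack in at most half of the instances. Let $F_x\in[0,1]$ be the mass that $\hat\mu$ puts on the zero-slack pairs of instance $x$. For every $\hat\mu$, the average of $F_x$ over $x$ is at most $1/2$.

\emph{Information.} Let $\mathbb P_x$ and $\mathbb P_0$ be the laws of the whole interaction in instance $x$ and in the null instance. Let $T_x$ count the calls with $(y,a)=x$. By convexity, each such call contributes at most $-\frac\omega2\log(1-4\eta^2)\le3\omega\eta^2$ to the Kullback--Leibler divergence. Other calls contribute nothing. The chain rule gives $D_{KL}(\mathbb P_0\|\mathbb P_x)\le3\omega\eta^2\bbE_0T_x$. Since $\sum_xT_x\le T$, the inequalities of Pinsker and Jensen give
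\[
\operatorname{avg}_x\|\mathbb P_0-\mathbb P_x\|_{TV}\le\sqrt{\frac{6\omega\eta^2T}{nA}}\le\frac14,
\]
where the last step uses~\eqref{eq:eta} and $n\ge\min\{S/6,T\}$. Hence $\operatorname{avg}_x\bbE_xF_x\le3/4$, and some instance satisfies
\begin{equation}\label{eq:lb}
\bbE_x\Gap(\hat\mu)\ge\frac G4\ge\frac\eta4(1-\omega)^{1+\log N/\log B}.
\end{equation}
The optimal average reward is $\frac12$ in the null instance and at least $\frac12+G$ in instance $x$. The expected errors of any estimator in these two instances thus sum to at least $G(1-\|\mathbb P_0-\mathbb P_x\|_{TV})$. For some $x$ this is at least $3G/4$, so one of the two errors exceeds $G/4$.

\emph{Parameters.} Take $\omega=3/\tau\le1/2$ and $\eta=\frac1{42}\min\{1,\sqrt{\tau SA/T}\}$. Then~\eqref{eq:eta} holds. Assumption~\ref{as:mix} holds because $(1-\omega/2)^\tau\le e^{-3/2}<1/4$. Since $1-\omega\ge\max\{1/2,e^{-2\omega}\}$ and $\log B\ge\frac12\log A$, the right-hand side of~\eqref{eq:lb} is at least $\frac\eta8N^{-12/(\tau\log A)}$. Multiplying the rewards by $R$ completes the proof.\hfill$\blacksquare$

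\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
For the upper bound, let $\tau=\tau_\theta$ and $D=\lfloor\log N/\log\bar A\rfloor-1$. Choose $A_0$ so large that $2/\kappa\le\theta$ and $\log A/\log\bar A\ge1-\xi$ for $A\ge A_0$.

If $D\ge2$, run the global stage and then the loop of Algorithm~\ref{alg} with $K=1$ and $\beta_k=1$ for all $k$. By~\eqref{eq:lin}, $\cG$ contracts spans by the factor $\theta$, so $\spn(w+u_D-v^*)\le\theta^DZ$. Inequality~\eqref{eq:loc2} and Lemma~\ref{lem:global} give $\bbE\Gap(\hat\mu)\le C\tau\theta^D\epsilon_0$. If $D<2$, Theorem~\ref{thm:upper} gives a gap of at most $C\epsilon_0\le C\theta^{D-1}\epsilon_0$. In both cases the claim follows from
\[
\theta^D\le\theta^{-2}N^{-\log(1/\theta)/\log\bar A}\le\theta^{-2}N^{-(1-\xi)\alpha_\theta}.
\]

For the lower bound, use the instances of Appendix~\ref{app:lower} with
\[
1-\omega=\theta^{1+\xi/2},\qquad
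\eta=\min\Big\{\frac1{24},\ \theta-\theta^{1+\xi/2}\Big\}\min\Big\{1,\sqrt{\frac{SA}T}\Big\}.
\]
Then~\eqref{eq:eta} holds, and any two transition rows are within total variation $1-\omega+\omega\eta\le\theta$. Enlarge $A_0$ so that $(1+\xi/2)/\log B\le(1+\xi)/\log A$ for $A\ge A_0$. The right-hand side of~\eqref{eq:lb} is then at least $\frac14\eta\theta^2N^{-(1+\xi)\alpha_\theta}$, as required.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{xu} Y. Xu, Z. Deng, M. Wang, W. Xu, A. M.-C. So, and S. Cui, ``Voting-based multi-agent reinforcement learning for intelligent IoT,'' arXiv:1907.01385, 2019.
\bibitem{bracket} M. Zurek and Y. Chen, ``Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL,'' arXiv:2611.19566, 2026.
\bibitem{js21} Y. Jin and A. Sidford, ``Towards tight bounds on the sample complexity of average-reward MDPs,'' in \emph{Proc. ICML}, 2021.
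\bibitem{wang17} M. Wang, ``Primal-dual $\pi$ learning: Sample complexity and sublinear run time for ergodic Markov decision problems,'' arXiv:1710.06100, 2017.
\bibitem{js20} Y. Jin and A. Sidford, ``Efficiently solving MDPs with stochastic mirror descent,'' in \emph{Proc. ICML}, 2020.
\bibitem{wbg} S. Wang, J. Blanchet, and P. Glynn, ``Optimal sample complexity for average reward Markov decision processes,'' in \emph{Proc. ICLR}, 2024.
\bibitem{span} M. Zurek and Y. Chen, ``Span-based optimal sample complexity for weakly communicating and general average reward MDPs,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{lbc} J. Lee, M. Bravo, and R. Cominetti, ``Near-optimal sample complexity for MDPs via anchoring,'' in \emph{Proc. ICML}, 2025.
\bibitem{sharp} M. Zurek and Y. Chen, ``Optimal model-free learning in average-reward MDPs via Bellman sharpness,'' arXiv:2612.02786, 2026.
\bibitem{target} ``Minimax-optimal average-reward RL via $\lambda$-targeted Q-learning,'' arXiv:2612.46828.
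\bibitem{jiao} Y. Jiao, J. Woo, G. Li, G. Joshi, and Y. Chi, ``Sample complexity of average-reward Q-learning: From single-agent to federated reinforcement learning,'' arXiv:2601.13642, 2026.
\bibitem{kmn} M. Kearns, Y. Mansour, and A. Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Mach. Learn.}, vol.~49, 2002.
\bibitem{trail} J.-B. Grill, M. Valko, and R. Munos, ``Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{hren} J.-F. Hren and R. Munos, ``Optimistic planning of deterministic systems,'' in \emph{Proc. EWRL}, 2008.
\bibitem{olop} S. Bubeck and R. Munos, ``Open loop optimistic planning,'' in \emph{Proc. COLT}, 2010.
\bibitem{beck} C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' arXiv preprint, 2023.
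\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol.~56, 2008.
\bibitem{syed} Y. Syed and G. Wang, ``Optimal randomized multilevel Monte Carlo for repeatedly nested expectations,'' in \emph{Proc. ICML}, 2023.
\bibitem{halpern} B. Halpern, ``Fixed points of nonexpanding maps,'' \emph{Bull. Amer. Math. Soc.}, vol.~73, 1967.
\bibitem{sabach} S. Sabach and S. Shtern, ``A first order method for solving convex bilevel optimization problems,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
\bibitem{ng} A. Y. Ng, D. Harada, and S. Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in \emph{Proc. ICML}, 1999.
\bibitem{sidford} A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye, ``Near-optimal time and sample complexities for solving Markov decision processes with a generative model,'' in \emph{Proc. NeurIPS}, 2018.
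\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{rio} E. Rio, ``Moment inequalities for sums of dependent random variables under projective conditions,'' \emph{J. Theoret. Probab.}, vol.~22, 2009.
\end{thebibliography}
\end{document}
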